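\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SwD}{\triangleright}

\title{A One-Step Proof of the Aggregation Theorem\\ for Voting-Based Ethical Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noothigattu et al.\ proved that, when preferences follow a Thurstone-Mosteller or Plackett-Luce process, every anonymous, monotonic and neutral voting rule includes each alternative of maximum mode utility among its winners. We prove this theorem in a few lines, directly from the definitions. The idea is to raise the mode utility of a winner until it \emph{ties} the maximum. No dominance relation, density inequality or integral is needed, and one argument covers both processes. We also give direct proofs of the accompanying results on swap-dominance efficiency and stability.
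\end{abstract}

\section{Introduction}

A machine that resolves ethical dilemmas by consulting a model of society's preferences needs a voting rule, and different rules can give different answers. The system of Noothigattu et al.~\cite{NGAD} avoids this difficulty by means of a theorem. If societal preferences are described by a Thurstone-Mosteller (TM) or Plackett-Luce (PL) process, then an alternative of maximum mode utility is a winner under \emph{every} anonymous, monotonic and neutral rule~\cite[Theorem~4.1]{NGAD}. An election over $m!$ possible rankings can therefore be replaced by a comparison of $m$ numbers.

The original proof introduces a relation called \emph{swap dominance} and has four steps:
\begin{enumerate}
\item[I] A larger mode utility implies an inequality between joint densities. This is computed separately for Gaussian and Gumbel utilities (their Lemma~4.10).
\item[II] Integrating that inequality gives swap dominance (Lemma~4.9).
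\item[III] Monotonic and neutral rules respect swap dominance (Lemma~4.4).
\item[IV] A rule that respects swap dominance selects an alternative that swap-dominates all others (Theorem~4.7).
\end{enumerate}

We replace the four steps by one. Suppose that a best alternative $a$ loses and that $b$ wins. Raise the mode utility of $b$ to that of $a$. By monotonicity $b$ still wins and $a$ still loses, yet a neutral rule can no longer tell them apart.

Section~\ref{sec:efficient} gives this argument in full. It also recovers the general form of the result, for arbitrary processes ordered by swap dominance (Steps~III and~IV). Section~\ref{sec:stability} proves the stability theorem of~\cite{NGAD} without swap dominance. In Section~\ref{sec:disc} we show that our argument applies even to processes for which swap dominance fails, so it does not contain Steps~I and~II in disguise.

\section{Related Work}

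The framework and the statements in Section~\ref{sec:aggregation} are due to Noothigattu et al.~\cite{NGAD}; we use the numbering of their full version. The closest subsequent work is by Fioravanti, Rahwan and Tohm\'e~\cite{FRT}. They develop a parallel theory for pairwise-majority and position dominance, two notions adapted from Caragiannis, Procaccia and Shah~\cite{CPS}, and they allow utilities from exponential families. Their argument keeps the route from a density inequality, through a dominance relation, to rules that respect the relation. We know of no earlier proof of the theorem that avoids this route.

For particular scores, conclusions of this kind are classical. The \emph{rank order property} of discrete choice says that an alternative with higher deterministic utility is more likely to be ranked first. See Manski~\cite{Manski} for i.i.d.\ noise, and Goeree, Holt and Palfrey~\cite{GHP} for exchangeable noise. In voting terms, this is the case of plurality. Joe~\cite{Joe} derives several orderings of ranking and choice probabilities from stochastic orderings of utilities.

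Both of our ingredients are standard. Comparing a profile with a tied one, by means of neutrality and monotonicity, is the idea behind May's characterization of majority rule~\cite{May}; Kalai and Mossel~\cite{KM} use versions of these two axioms in the analysis of random votes. Changing a parameter while holding the randomness fixed is the usual monotone coupling~\cite{Lindvall}. Our contribution is the observation that the tie can be created in the utilities, where it takes a single change of parameter.

\section{Preliminaries}
\label{sec:prelim}

Let $\X$ be a set of alternatives, possibly infinite. Throughout, $A\subseteq\X$ is finite and nonempty. For a ranking $\sigma$ of $A$, we write $a\succ_\sigma b$ when $a$ is above $b$. An \emph{anonymous preference profile}, or simply a profile, is a probability distribution $\pi$ on the rankings of $A$. A \emph{permutation process} $\Pi$ specifies a profile $\Pi(A)$ for each $A$.

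Random utilities $(U_x)_{x\in\X}$ that almost surely have no ties on any given $A$ define such a process: $\Pi(A)$ is the law of $\sort(U)$, the ranking of $A$ by decreasing utility. The two processes of interest have the form
\[
U_x=\mu_x+\varepsilon_x,
\]
where the number $\mu_x$ is the \emph{mode utility} of $x$ and the $\varepsilon_x$ are i.i.d.
\begin{itemize}
\item In the \textbf{TM process}~\cite{Thurstone,Mosteller}, $\varepsilon_x$ is Gaussian with mean $0$ and variance $\frac12$.
\item In the \textbf{PL process}~\cite{Plackett,Luce}, $\varepsilon_x$ is Gumbel with mode $0$ and a fixed scale $\gamma>0$.
\end{itemize}

\section{Aggregation of Permutation Processes}
\label{sec:aggregation}

An \emph{anonymous social choice correspondence (SCC)} $f$ assigns to each profile $\pi$ over each $A$ a nonempty set $f(\pi)\subseteq A$ of winners. It is \emph{neutral} if $f(\tau(\pi))=\tau(f(\pi))$ for every relabeling $\tau$ of the alternatives. It is \emph{monotonic} if, whenever $b\in f(\pi)$ and $\pi'$ results from $\pi$ by pushing $b$ upwards,
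\begin{enumerate}
\item $b\in f(\pi')$, and
\item $a\notin f(\pi')$ for every $a\notin f(\pi)$.
\end{enumerate}
These are the axioms of~\cite{NGAD}. To push $b$ upwards in a ranking is to move it up by zero or more places, keeping the order of the other alternatives. To do so in a profile is to make finitely many transfers of weight, each from a ranking to one in which $b$ has been pushed upwards. As in the proof of~\cite[Lemma~4.4]{NGAD}, a transfer may involve only part of a ranking's weight.

In particular, if a random ranking $s'$ almost surely results from a random ranking $s$ by pushing $b$ upwards, then the same is true of their laws: transfer weight $\Pr(s=\sigma,\,s'=\sigma')$ from $\sigma$ to $\sigma'$, for each pair $\sigma,\sigma'$.

\subsection{Efficient Aggregation}
\label{sec:efficient}

We begin with the theorem on which the decision-making system rests.

\begin{theorem}[{\cite[Theorem~4.1]{NGAD}}]
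\label{thm:main}
If $\Pi$ is the TM or PL process and $f$ is a monotonic and neutral anonymous SCC, then for every $A$, each $a\in\argmax_{x\in A}\mu_x$ belongs to $f(\Pi(A))$.
\end{theorem}

\begin{proof}
Suppose that $a\notin f(\Pi(A))$, and choose $b\in f(\Pi(A))$. Using the same noise, set
\[
U'_b=\mu_a+\varepsilon_b,\qquad U'_x=U_x\quad\text{for }x\in A\setminus\{b\},
\]
and let $\pi'$ be the law of $\sort(U')$. Since $\mu_a\ge\mu_b$, the ranking $\sort(U')$ results from $\sort(U)$ by pushing $b$ upwards. Monotonicity gives $b\in f(\pi')$ and $a\notin f(\pi')$.

But the coordinates of $U'$ are independent, and $U'_a$ and $U'_b$ have the same law, so exchanging $a$ and $b$ leaves $\pi'$ unchanged. By neutrality, $f(\pi')$ contains both of them or neither, a contradiction.
\end{proof}

This completes the proof of the main result, and nothing below is needed for it.

Noothigattu et al.\ also give a general form of their theorem, in which dominance is assumed rather than derived from utilities. To state it, let $\sigma^{ab}$ be the ranking $\sigma$ with $a$ and $b$ exchanged. Write $a\SwD_\pi b$ ($a$ \emph{swap-dominates} $b$) if $\pi(\sigma)\ge\pi(\sigma^{ab})$ whenever $a\succ_\sigma b$. Write $a\SwD_\Pi b$ if $a\SwD_{\Pi(A)}b$ for every $A$ containing $a$ and $b$. The process $\Pi$ is \emph{SwD-compatible} if $\SwD_\Pi$ is total and transitive. The SCC $f$ is \emph{SwD-efficient} if $a\SwD_\pi b$ and $b\in f(\pi)$ always imply $a\in f(\pi)$.

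\begin{theorem}[{\cite[Lemma~4.4 and Theorem~4.7]{NGAD}}]
\label{thm:general}
Let $f$ be an anonymous SCC.
\begin{enumerate}
\item[(i)] If $f$ is monotonic and neutral, then it is SwD-efficient.
\item[(ii)] If $f$ is SwD-efficient and $\Pi$ is SwD-compatible, then every $A$ contains an alternative $a$ with $a\SwD_\Pi b$ for all $b\in A$, and each such $a$ belongs to $f(\Pi(A))$.
\end{enumerate}
\end{theorem}

Part~(ii) is immediate from the definitions, here as in~\cite{NGAD}. For part~(i) we borrow their device of moving excess weight. They use it to reverse the roles of $a$ and $b$ in two rounds of moves; we stop at a tie, which takes one round.

\begin{proof}
(i) Suppose that $a\SwD_\pi b$, $b\in f(\pi)$ and $a\notin f(\pi)$. For each $\sigma$ with $a\succ_\sigma b$, consider its excess weight $\pi(\sigma)-\pi(\sigma^{ab})\ge0$. Push $b$ upwards to just below $a$ in half of this weight, and to just above $a$ in the other half. Exchanging $a$ and $b$ interchanges these two halves and preserves the weight that is not in excess. The new profile is thus symmetric in $a$ and $b$. By monotonicity $b$ wins in it and $a$ loses, contrary to neutrality.

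(ii) A total and transitive relation on a finite nonempty set has a greatest element. If $a$ is one, apply SwD-efficiency to $a$ and any $b\in f(\Pi(A))$.
\end{proof}

\subsection{Stability}
\label{sec:stability}

The other use of swap dominance in~\cite{NGAD} is to compare decisions across sets of alternatives. A pair $(\Pi,f)$ is \emph{stable} if $f(\Pi(B))=f(\Pi(A))\cap B$ for all $B\subseteq A$ for which the right-hand side is nonempty.

The \emph{Borda score} of $x$ in a profile is the expected number of alternatives ranked below $x$. Its \emph{Copeland score} is the number of alternatives $y$ such that $x$ is above $y$ with probability greater than $\frac12$. The corresponding SCCs select all alternatives of maximum score. Both scores depend only on pairwise probabilities, so the standard formula for paired comparisons suffices.

\begin{theorem}[{\cite[Theorem~4.12]{NGAD}}]
If $\Pi$ is the TM or PL process and $f$ is the Borda or Copeland SCC, then $f(\Pi(A))=\argmax_{x\in A}\mu_x$ for every $A$. Consequently $(\Pi,f)$ is stable.
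\end{theorem}

\begin{proof}
For $x\ne y$ we have $\Pr(U_x>U_y)=F(\mu_x-\mu_y)$, where $F$ is the distribution function of the difference of two independent noise terms. This difference is symmetric and has an everywhere positive density, so $F(0)=\frac12$ and $F$ is strictly increasing. The Borda and Copeland scores of $x$ are therefore
\[
\sum_{y\in A}F(\mu_x-\mu_y)-\frac12
\qquad\text{and}\qquad
\bigl|\{y\in A:\mu_y<\mu_x\}\bigr|.
\]
Each orders $A$ exactly as $\mu$ does, ties included, which proves the first claim. If $B\subseteq A$ contains a maximizer of $\mu$ over $A$, then $\mu$ has the same maximum on both sets. Its maximizers over $B$ are then exactly its maximizers over $A$ that lie in $B$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The proof of Theorem~\ref{thm:main} needs only that one utility can be raised until it is interchangeable with another. The shapes of the Gaussian and Gumbel densities play no role.

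\subsection{Limitations}

Like the original proof, ours uses both clauses of monotonicity. Also, it bypasses the intermediate fact that the TM and PL processes are SwD-compatible, and does not reprove it. That fact is not asserted by any of the theorems above. It remains useful if one wants to apply Theorem~\ref{thm:general}(ii) to these processes with an SwD-efficient rule that fails monotonicity or neutrality.

\subsection{Extensions}

The proof of Theorem~\ref{thm:main} holds word for word for i.i.d.\ noise with any atomless law. More generally, first-order stochastic dominance is enough.

\begin{proposition}
\label{prop:fosd}
Let $\Pi$ be generated by independent utilities with atomless laws, and let $a\in A$ satisfy $\Pr(U_a>t)\ge\Pr(U_x>t)$ for all $x\in A$ and $t\in\mathbb{R}$. Then $a\in f(\Pi(A))$ for every monotonic and neutral anonymous SCC $f$.
\end{proposition}

\begin{proof}
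Realize the utilities as $U_x=Q_x(V_x)$, where $Q_x$ is the quantile function of $U_x$ and the $V_x$ are independent and uniform on $(0,1)$. The hypothesis gives $Q_a\ge Q_b$ for every $b\in A$. Now repeat the proof of Theorem~\ref{thm:main} with $U'_b=Q_a(V_b)$, which is at least $U_b$ and has the law of $U_a$.
\end{proof}

The four original steps cannot give this conclusion, even for i.i.d.\ noise.

\begin{example}
Let $A=\{a,b,c\}$ and $(\mu_a,\mu_b,\mu_c)=(2,1,0)$. Let each noise term, independently, be uniform on $[0,1]$ with probability $\frac23$ and uniform on $[3,4]$ otherwise. Almost surely, the ranking is determined by the set of alternatives whose noise lies in $[3,4]$:
\[
\begin{array}{c|ccccc}
\text{set} & \emptyset,\ \{a\},\ \{a,b\},\ A & \{b\} & \{c\} & \{a,c\} & \{b,c\}\\ \hline
\text{ranking} & abc & bac & cab & acb & bca\\
\text{probability} & 15/27 & 4/27 & 4/27 & 2/27 & 2/27
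\end{array}
\]
Since $acb$ has less weight than $cab$, the alternative $a$ does not swap-dominate $c$. Since $bac$ and $cba$ have less weight than $abc$, neither $b$ nor $c$ swap-dominates $a$. Thus no alternative swap-dominates all others. Nevertheless, by Proposition~\ref{prop:fosd}, $a$ is a winner under every monotonic and neutral anonymous SCC.
\end{example}

\begin{thebibliography}{99}

\bibitem{CPS} I.~Caragiannis, A.~D. Procaccia, and N.~Shah. When do noisy votes reveal the truth? \emph{ACM Transactions on Economics and Computation}, 4(3), 2016.

\bibitem{FRT} F.~Fioravanti, I.~Rahwan, and F.~Tohm\'e. Classes of aggregation rules for ethical decision making in automated systems. arXiv:2206.05160, 2022.

\bibitem{GHP} J.~K. Goeree, C.~A. Holt, and T.~R. Palfrey. Regular quantal response equilibrium. \emph{Experimental Economics}, 8, 2005.

\bibitem{Joe} H.~Joe. Stochastic orderings in random utility models. \emph{Mathematical Social Sciences}, 43, 2002.

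\bibitem{KM} G.~Kalai and E.~Mossel. Sharp thresholds for monotone non Boolean functions and social choice theory. arXiv:1011.3566, 2010.

\bibitem{Lindvall} T.~Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem{Manski} C.~F. Manski. Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3, 1975.

\bibitem{May} K.~O. May. A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica}, 20, 1952.

\bibitem{Mosteller} F.~Mosteller. Remarks on the method of paired comparisons: I. \emph{Psychometrika}, 16, 1951.

\bibitem{NGAD} R.~Noothigattu, S.~S. Gaikwad, E.~Awad, S.~Dsouza, I.~Rahwan, P.~Ravikumar, and A.~D. Procaccia. A voting-based system for ethical decision making. In \emph{Proceedings of the 32nd AAAI Conference on Artificial Intelligence}, 2018. Full version: arXiv:1709.06692.

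\bibitem{Plackett} R.~L. Plackett. The analysis of permutations. \emph{Applied Statistics}, 24, 1975.

\bibitem{Thurstone} L.~L. Thurstone. A law of comparative judgment. \emph{Psychological Review}, 34, 1927.

\end{thebibliography}
\end{document}
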